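\documentclass{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\F}{\bar{\mathsf{F}}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\smat}[1]{\left[\begin{smallmatrix}#1\end{smallmatrix}\right]}

\begin{document}

\title{A Short Proof of Corrected Optimality Conditions for Sparse
Minimum-gain Pole Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sparse minimum-gain eigenvalue assignment problem (MGEAP) asks for
a static state feedback of least Frobenius norm with a given zero
pattern and given closed loop eigenvalues. Katewa and Pasqualetti
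characterized its local minima by five conditions involving the closed
loop eigenvectors. Their statement needs a correction, because its
second-order condition always fails in the directions that rescale the
eigenvectors. We impose that condition only in the directions that
change the feedback, and prove that the five conditions then hold
exactly at the regular local minima with quadratic growth in the
feedback. The proof rests on one exact identity for the cost. It uses
no vectorization, no matrix derivatives and no theorem of constrained
optimization. Further, for fixed input matrix, zero pattern and
eigenvalues, we show that the corrected conditions characterize all
local minima for almost every state matrix. Finally, two examples show
that neither regularity nor quadratic growth can be omitted for an
arbitrary state matrix.
\end{abstract}

\section{Introduction}
Eigenvalue assignment is a basic way to shape the response of a linear
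time-invariant system. Consider
\begin{align*}
\mathcal{D}x = Ax+Bu, \qquad u=Fx,
\end{align*}
where $A\in\real^{n\times n}$, $B\in\real^{n\times m}$, and
$\mathcal{D}$ is the time derivative or the time shift. With several
inputs, many matrices $F\in\real^{m\times n}$ may give $A+BF$ the same
spectrum. The Minimum Gain Eigenvalue Assignment Problem (MGEAP)
selects one of least norm. In the sparse MGEAP, prescribed entries of
$F$ must also vanish, as happens when each controller measures only
part of the state.

The main theorem of Katewa and Pasqualetti
\cite[Section III, ``Optimality conditions'']{KP} describes the local
minima of this non-convex problem.\footnote{We follow the version of
\cite{KP} that uses real variables and does not normalize the
eigenvectors.} It expresses an optimal feedback through the left and
right closed loop eigenvectors. It asserts that these relations,
together with a rank condition on a Jacobian and the positivity of a
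projected Hessian, are necessary and sufficient for a local minimum.
This equivalence is false as stated, since no feasible point satisfies
the Hessian condition (Remark~\ref{rem:original}). We therefore prove a
corrected equivalence, which contains both implications that the
argument in \cite{KP} supports.

\noindent\textbf{Related work}
The non-sparse MGEAP is usually treated by parametrizing the feedback
matrices that assign the spectrum; see \cite{SNNP} and its references.
For the sparse optimality conditions, the only earlier proof known to
us is the one in \cite{KP}. It introduces two matrix multipliers,
computes a Jacobian and a Hessian in Kronecker form, and then invokes
the Lagrange multiplier theorem and the second-order sufficiency
theorem \cite[Chapter 11]{LY}. The same method is applied to the sparse
stability radius in \cite{KP2}. In contrast, we argue directly from the
constraint equation and invoke neither theorem.

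Our ingredients are classical. Describing a similarity class by
commutators, and factoring out the commuting matrices, is familiar from
\cite{Arnold}. Commutation conditions arise in approximation under
spectral constraints \cite{CD}, and \cite{KP} derives one for $B=I$
without sparsity. The survey \cite{NP} treats first-order conditions
for structured nearness problems through normal cones. Our fixed point
step is Lyusternik's construction of feasible curves \cite{Lyu} for a
quadratic equation, and the limit that closes our proof is the usual
one for second-order sufficiency \cite{LY}. The idea that sufficient
conditions are also necessary for almost all data is due to Spingarn
and Rockafellar \cite{SR}.

\noindent\textbf{Contribution}
First, we give a short, self-contained proof of the corrected
characterization of regular local minima with quadratic growth. Writing
nearby eigenvector matrices as $(I+Y)\hat X$ removes the eigenvalues
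and all complex quantities from the constraints. On the feasible set,
the change in cost from a stationary point is then exactly a quadratic
form, and this identity serves both directions of the proof. Second, as
a separate consequence, we recover the equivalence with plain local
minimality for almost every $A$. The eigenvector formula for the
optimal feedback is due to \cite{KP}.

\noindent\textbf{Paper organization}
Section~\ref{sec:form} sets up the problem. Section~\ref{sec:sol}
proves the optimality conditions and compares them with the original
ones. Section~\ref{sec:ex} gives the examples, and
Section~\ref{sec:con} concludes.

\section{Sparse MGEAP formulation}\label{sec:form}

\subsection{Mathematical notation and preliminary properties}
For real matrices, $\ip{S}{T}=\operatorname{tr}(S^\trans T)$ is the
Frobenius inner product and $\|\cdot\|$ is its norm. We write $\circ$
for the entrywise product and $[S,T]=ST-TS$ for the commutator. Three
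facts of linear algebra are needed.
\begin{enumerate}[label=P.\arabic*]
\item\label{p:adj}
$\ip{W}{ST}=\ip{S^\trans W}{T}=\ip{WT^\trans}{S}$. Consequently,
$\ip{W}{[S,T]}=\ip{[S^\trans,W]}{T}$.
\item\label{p:fac}
A linear functional that vanishes on the kernel of a matrix-valued
linear map $J$ has the form $z\mapsto\ip{W}{Jz}$.
\item\label{p:proj}
Fix $S$, and let $C$ be the orthogonal projection of $T$ onto the
matrices commuting with $S$. Then $\|T-C\|\le\kappa\|[S,T]\|$ with
$\kappa$ depending only on $S$, because $[S,\cdot\,]$ is injective on
the orthogonal complement of its kernel.
\end{enumerate}

\subsection{Sparse MGEAP}
Let $\F\in\{0,1\}^{m\times n}$ mark the free entries of the feedback,
and let $\V=\{F\in\real^{m\times n}:\F\circ F=F\}$. Let $\Lambda$ be
the diagonal matrix of the $n$ desired eigenvalues. They may repeat,
and the non-real ones are grouped in conjugate pairs. The problem is
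\begin{align}\label{eq:prob}
\min_{X,\;F\in\V}\ \tfrac12\|F\|^2
\quad\text{s.t.}\quad (A+BF)X=X\Lambda ,
\end{align}
where $X\in\mathbb{C}^{n\times n}$ is invertible and obeys the
following convention of \cite{KP}.

\begin{remark}\textbf{(Conjugate eigenvectors)}\label{rem:conj}
Right and left eigenvector matrices are taken to be \emph{paired}:
the columns of a conjugate pair of eigenvalues are conjugate, and the
other columns are real. Equivalently, $X=X_RU$, where the real matrix
$X_R$ lists real and imaginary parts and $U$ is a fixed invertible
matrix. If $X,L,\hat X$ are paired and $\hat X$ is invertible, then
$X\hat X^{-1}=X_R\hat X_R^{-1}$ and
$L\hat X^\trans=\sum_i l_i\hat x_i^\trans$ are real. The maps
$X\mapsto X\hat X^{-1}$ and $L\mapsto L\hat X^\trans$ are injective,
so by dimension they are bijections from the paired matrices onto
$\real^{n\times n}$.
\end{remark}

\begin{definition}\textbf{(Local minimum and quadratic growth)}
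A feasible pair $(\hat X,\hat F)$ is a local minimum of
\eqref{eq:prob} if, for some $c\ge0$,
\begin{align}\label{eq:growth}
\|F\|^2-\|\hat F\|^2\ge c\,\|F-\hat F\|^2
\end{align}
for all feasible $(X,F)$ near $(\hat X,\hat F)$. It has
\emph{quadratic growth} if $c$ can be taken positive.
\end{definition}

\section{Solution to the sparse MGEAP}\label{sec:sol}
Fix a feasible pair $(\hat X,\hat F)$ and let $A_c=A+B\hat F$. By
Remark~\ref{rem:conj}, any other pair can be written as
\begin{align*}
X=(I+Y)\hat X,\qquad F=\hat F+K,
\end{align*}
with $z=(Y,K)$ in $\E\triangleq\real^{n\times n}\times\V$. Since
$\hat X\Lambda=A_c\hat X$, the constraint in \eqref{eq:prob} becomes
$(A_c+BK)(I+Y)=(I+Y)A_c$, that is,
\begin{align}\label{eq:feas}
Jz=-BKY,\quad\text{where}\quad Jz\triangleq[A_c,Y]+BK .
\end{align}
Thus a small $z$ is feasible exactly when it satisfies
\eqref{eq:feas}. We call $(\hat X,\hat F)$ \emph{regular} if the linear
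map $J:\E\to\real^{n\times n}$ is onto. For a paired matrix $\hat L$,
possibly singular, define
\begin{align*}
M\triangleq\hat L\hat X^\trans,\qquad
q(z)\triangleq\|K\|^2+2\ip{M}{BKY}.
\end{align*}

\begin{theorem}\textbf{(Optimality conditions)}\label{thm:main}
A feasible pair $(\hat X,\hat F)$ is a regular local minimum of
\eqref{eq:prob} with quadratic growth if and only if, for some paired
$\hat L$,
\begin{subequations}\label{eq:cond}
\begin{align}
&\hat F=-\F\circ(B^\trans\hat L\hat X^\trans),\label{eq:a}\\
&A_c\hat X=\hat X\Lambda,\label{eq:b}\\
&A_c^\trans\hat L=\hat L\Lambda^\trans,\label{eq:c}\\
&J\text{ is onto},\label{eq:d}\\
&q(Y,K)>0\ \text{ for all }(Y,K)\in\ker J,\ K\ne0.\label{eq:e}
\end{align}
\end{subequations}
Moreover, every regular local minimum satisfies
\eqref{eq:a}--\eqref{eq:d} for some $\hat L$ with $q\ge0$ on $\ker J$.
Conditions \eqref{eq:a}--\eqref{eq:c} and \eqref{eq:e} imply a local
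minimum with quadratic growth even without regularity.
\end{theorem}

\begin{proof}
Condition \eqref{eq:b} is part of feasibility, and it gives
$[A_c^\trans,M]=(A_c^\trans\hat L-\hat L\Lambda^\trans)\hat X^\trans$.
By \ref{p:adj},
\begin{align*}
\ip{M}{Jz}=\ip{[A_c^\trans,M]}{Y}+\ip{\F\circ(B^\trans M)}{K}.
\end{align*}
Hence \eqref{eq:a} and \eqref{eq:c} together are equivalent to
\begin{align}\label{eq:stat}
\ip{\hat F}{K}=-\ip{M}{Jz}\quad\text{for all }z\in\E .
\end{align}
When this holds, \eqref{eq:feas} yields the exact identity
\begin{align}\label{eq:key}
\|\hat F+K\|^2-\|\hat F\|^2=q(z)\quad\text{for all feasible }z .
\end{align}

\noindent\emph{Necessity:}
Assume \eqref{eq:growth}, and let $R$ be a linear right inverse of $J$.
Take $h=(Y_0,K_0)\in\ker J$. On the ball $\|z\|\le2\|th\|$, the
quadratic map $z\mapsto R(BKY)$ has size $O(t^2)$ and Lipschitz
constant $O(|t|)$. So for small real $t$, the map
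\begin{align*}
z\mapsto th-R(BKY)
\end{align*}
is a contraction of this ball into itself. Its fixed point
$z_t=(Y_t,K_t)=th+O(t^2)$ satisfies \eqref{eq:feas}, as one sees by
applying $J$. Therefore
\begin{align*}
0\le\|\hat F+K_t\|^2-\|\hat F\|^2=2t\ip{\hat F}{K_0}+O(t^2)
\end{align*}
for small $t\ne0$ of both signs, and $\ip{\hat F}{K_0}=0$. Since
$h\in\ker J$ was arbitrary, \ref{p:fac} gives a real $M$ satisfying
\eqref{eq:stat}, and we set $\hat L=M\hat X^{-\trans}$. Now
\eqref{eq:growth} and \eqref{eq:key} give $q(z_t)\ge c\|K_t\|^2$.
Dividing by $t^2$ and letting $t\to0$, we get $q(h)\ge c\|K_0\|^2$.
Thus $q\ge0$ on $\ker J$, and \eqref{eq:e} holds if $c>0$.

\noindent\emph{Sufficiency:}
Assume \eqref{eq:a}--\eqref{eq:c}, and suppose that \eqref{eq:growth}
fails for every $c>0$. Then there are feasible $z_k=(Y_k,K_k)\to0$ with
\begin{align}\label{eq:bad}
\|\hat F+K_k\|^2-\|\hat F\|^2<\|K_k\|^2/k ,
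\end{align}
and in particular $K_k\neq0$. We first rescale the eigenvectors. Let
$T_k=I+Y_k$, and let $C_k$ be its orthogonal projection onto the
matrices commuting with $A_c$. Then $C_k\to I$. Since
$[A_c,T_k]=-BK_kT_k$, \ref{p:proj} gives $T_k-C_k=O(\|K_k\|)$. For
large $k$, the equation $(A_c+BK_k)T_k=T_kA_c$ remains true when $T_k$
is replaced by $T_kC_k^{-1}=I+O(\|K_k\|)$. So we may assume
$Y_k=O(\|K_k\|)$.

A subsequence of $z_k/\|K_k\|$ now converges to some $h=(Y,K)$ with
$\|K\|=1$. Equation \eqref{eq:feas} gives $Jh=0$, while \eqref{eq:key}
and \eqref{eq:bad} give $q(h)\le0$. Hence \eqref{eq:e} fails.
\end{proof}

We next match \eqref{eq:cond} with the conditions of \cite{KP}.

\begin{remark}\textbf{(Relation to the original statement)}
\label{rem:original}
The theorem in \cite{KP} says that a feasible pair is a local minimum
if and only if \eqref{eq:a}--\eqref{eq:c} hold, $J_b$ has full rank,
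and $P\hat DP>0$. Here $J_b$ is the Jacobian, with respect to
$(X_R,F)$, of the sparsity constraints and of
\begin{align*}
g(X_R,F)=(A+BF)X_R-X_R\Lambda_R,
\end{align*}
where $\Lambda_R=U\Lambda U^{-1}$ is real. The matrix $P$ is the
orthogonal projector onto $\ker J_b$. The matrix $\hat D$ is twice the
Hessian of $\frac12\|F\|^2+2\ip{\hat L_R}{g}$, with the multiplier
scaled as in the proof in \cite{KP}, so that
$2\hat L_R\hat X_R^\trans=M$.

The matrix $J_b$ sends the direction $y=(Y\hat X_R,K)$ to
$([A_c,Y]+BK)\hat X_R$ and the forbidden entries of $K$, and
$y^\trans\hat Dy=2q(Y,K)$. So the rank condition is \eqref{eq:d}, and
$\ker J_b$ corresponds to $\ker J$. The only change to the five
conditions is the restriction $K\ne0$ in \eqref{eq:e}.

Such a change is unavoidable. The direction $(Y,K)=(I,0)$, which
rescales $\hat X$, always lies in $\ker J$ and has $q=0$. Thus
$P\hat DP>0$ never holds, even if it is read as positivity on
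$\ker J_b$ only. The argument in \cite{KP} supports two implications:
a regular local minimum satisfies \eqref{eq:a}--\eqref{eq:c}, and these
equations with the Hessian condition imply a local minimum.
Theorem~\ref{thm:main} contains both, the second under a hypothesis
that can be met.
\end{remark}

\begin{remark}\textbf{(General eigenstructure)}
The proof does not use that $\Lambda$ is diagonal. It applies unchanged
to any real $n\times n$ matrix $\Lambda$, such as a real Jordan form,
with $X$ and $\hat L$ real.
\end{remark}

\subsection{Results for almost every state matrix}
The qualifiers ``regular'' and ``with quadratic growth'' can be removed
for typical data. For this we use Sard's theorem \cite{Sard}: for a
$C^\infty$ map from an open subset of $\real^k$ to $\real^l$, almost
every point of $\real^l$ is a regular value, meaning that the
derivative is onto at each of its preimages.

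\begin{corollary}\textbf{(Characterization of all local minima)}
\label{cor:generic}
Fix $B$, $\F$ and $\Lambda$. For every $A$ outside a set of Lebesgue
measure zero, a feasible pair is a local minimum of \eqref{eq:prob} if
and only if \eqref{eq:a}--\eqref{eq:e} hold for some paired $\hat L$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, only necessity remains. For real invertible
$Z$, $F\in\V$, and real $G$ commuting with $\Lambda_R^\trans$, define
\begin{align*}
\Psi(Z,F)&=Z\Lambda_RZ^{-1}-BF,\\
\Theta(Z,G)&=\Psi\big(Z,\,-\F\circ(B^\trans Z^{-\trans}GZ^\trans)\big).
\end{align*}
Almost every $A$ is a regular value of both maps. Take such an $A$ and
a local minimum $(\hat X,\hat F)$. We have $\Psi(\hat X_R,\hat F)=A$,
and the derivative of $\Psi$ there along $(Y\hat X_R,K)$ is $-J(Y,K)$.
So $J$ is onto, and Theorem~\ref{thm:main} gives
\eqref{eq:a}--\eqref{eq:d} with $q\ge0$ on $\ker J$.

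Since $M$ commutes with $A_c^\trans$, the matrix
$G=\hat X_R^\trans M\hat X_R^{-\trans}$ commutes with
$\Lambda_R^\trans$, and $\Theta(\hat X_R,G)=A$ by \eqref{eq:a}. The
derivative of $\Theta$ at this point takes the values $-J(Y',F')$,
where
\begin{align*}
F'=-\F\circ\big(B^\trans(M'+[M,(Y')^\trans])\big),
\end{align*}
$Y'$ is arbitrary, and $M'$ commutes with $A_c^\trans$.

Let $h=(Y,K)\in\ker J$ with $K\ne0$. As the derivative is onto, we can
choose $Y',M'$ with $J(Y',F')=BK$. Put $K'=F'-K$, so that
$h'=(Y',K')\in\ker J$. Then $BK=[Y,A_c]$ and $BK'=[Y',A_c]$. By
\ref{p:adj}, both $M$ and $M'$ are orthogonal to every commutator with
$A_c$, and
\begin{align*}
\ip{K}{K'}=-\|K\|^2+\ip{M}{Y'BK-BKY'}.
\end{align*}
The coefficient of $2t$ in $q(h+th')$ is therefore
\begin{align*}
&\ip{K}{K'}+\ip{M}{BKY'+BK'Y}\\
&\qquad=-\|K\|^2+\ip{M}{Y'[Y,A_c]+[Y',A_c]Y}\\
&\qquad=-\|K\|^2+\ip{M}{[Y'Y,A_c]}=-\|K\|^2 .
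\end{align*}
Hence $q(h)>q(h+th')\ge0$ for small $t>0$, which is \eqref{eq:e}.
\end{proof}

If some $A$ has a regular feasible pair, then $\Psi$ is a submersion at
that pair, so \eqref{eq:prob} is feasible for an open set of state
matrices. Otherwise it is infeasible for almost every $A$, and
Corollary~\ref{cor:generic} gives no information.

\section{Examples}\label{sec:ex}
We show that the qualifiers in Theorem~\ref{thm:main} are needed for
general $A$. In both examples $B=I_2$ and
$\Lambda=\operatorname{diag}(1,-1)$. A feedback $F\in\V$ is then
feasible exactly when $A+F$ has trace $0$ and determinant $-1$.

\subsection{A minimum that is not regular}
Let $A=\smat{1&1\\1&0}$ and $\F=I_2$. The trace condition gives
$A+F=\smat{u&1\\1&-u}$, and the determinant condition gives $u=0$. So
$\hat F=\operatorname{diag}(-1,0)$ is the only feasible feedback, and
\eqref{eq:growth} holds for every $c$. Condition \eqref{eq:c} would
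make $M$ commute with $\smat{0&1\\1&0}$, which forces $M_{11}=M_{22}$.
Condition \eqref{eq:a} would require $M_{11}=1$ and $M_{22}=0$. Thus
the eigenvector formula fails at this global minimum. By
Theorem~\ref{thm:main}, the minimum is not regular.

\subsection{Regular points without quadratic growth}
For $s\in\real$, let
\begin{align*}
A=\begin{bmatrix}-2s^3&1\\-3s^2&2s^3\end{bmatrix},\qquad
\F=\begin{bmatrix}1&0\\1&1\end{bmatrix}.
\end{align*}
The feasible closed loop matrices, with a continuous choice of
eigenvectors, are
\begin{align*}
A+F=\begin{bmatrix}u&1\\1-u^2&-u\end{bmatrix},\quad
X=\begin{bmatrix}1&1\\1-u&-1-u\end{bmatrix},
\end{align*}
where $u\in\real$. Here $\|F\|^2=2(u+2s^3)^2+(1+3s^2-u^2)^2$. Let
$(\hat X,\hat F)$ correspond to $u=s$. Expanding gives
\begin{align}\label{eq:quartic}
\|F\|^2-\|\hat F\|^2=4s(u-s)^3+(u-s)^4 .
\end{align}

This pair is regular. Indeed, by \ref{p:adj}, a matrix $W$ orthogonal
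to the range of $J$ satisfies $\F\circ W=0$ and $[A_c^\trans,W]=0$. The
first equation gives $W=\smat{0&w\\0&0}$, and the $(1,1)$ entry of the
second gives $w=0$. So the feasible curves $z_t$ in the proof of
Theorem~\ref{thm:main} exist. Along each of them $u-s=O(t)$, and
\eqref{eq:quartic} is $O(t^3)$. The argument given there yields
\eqref{eq:a}--\eqref{eq:d}, and \eqref{eq:key} then shows that $q=0$ on
$\ker J$, for every $s$.

For $s=0$ the pair is a global minimum. It lacks quadratic growth,
since $\|F-\hat F\|^2\ge2u^2$, so no $\hat L$ satisfies
\eqref{eq:cond}. For $s\ne0$ the pair is not a local minimum. Hence
replacing $>$ by $\ge$ in \eqref{eq:e} would not characterize local
minima for all $A$ either.

\section{Conclusion}\label{sec:con}
We derived corrected optimality conditions for the sparse MGEAP from
the quadratic equation \eqref{eq:feas} and the identity \eqref{eq:key}.
Beyond linear algebra, the proof of the main theorem uses one
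contraction and one convergent subsequence. The conditions characterize
the regular local minima with quadratic growth for every state matrix,
and all local minima for almost every state matrix. We assigned the
full spectrum throughout, and did not treat partial assignment.

\end{document}
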